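\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Induction Hypothesis}

\newcommand{\Msg}[2]{\begin{center}\fbox{\begin{minipage}{0.92\linewidth}
\centerline{\bf #1}\smallskip #2\end{minipage}}\end{center}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\X}{\mathbf{X}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\be}{\bar\eta}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
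\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}

\begin{document}

\title{\bf Noisy Modalities Drive Out Clean Ones:\\ What Decides the Winner of Modality Competition?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A jointly trained multi-modal network often learns one modality at the expense of the others. Huang et al.~\cite{huang} explained this as a lottery: in a sparse coding model with $K$ classes, the random initialization picks a winner for each class, and every modality wins with probability at least $1/\polylog(K)$. We determine how far this picture extends. The deciding quantity is the energy $D$ of the part of the input that is unrelated to the label. We compute the length of the race up to a factor $1+o(1)$ and find that such energy makes a modality \emph{faster}. The $1/\polylog(K)$ bound holds for $D=O(\log\log K)$. Beyond that, the slower modality wins with probability $e^{-(I+o(1))D}$, for an explicit constant $I>0$. In particular, a noisy copy of a modality can beat the original on all $K$ classes. We then construct an example in which a modality with weaker signal, stronger clutter and more insufficient data wins every class and keeps its lead for $\exp(K^{\Omega(1)})$ iterations, so that joint training has the test error of the \emph{worse} uni-modal network. The example satisfies the assumptions of~\cite{huang}, and shows that the bound on the winning probabilities in their main theorem is false as stated.
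\end{abstract}

\section{Introduction}
A late-fusion network trained on several modalities can lose to a network trained on just one of them~\cite{wang}. Huang, Lin, Zhou, Yang and Huang~\cite{huang} traced this to the dynamics of gradient descent. For each class, the encoders race to leave their small initialization. The first to leave drives the loss down, and the other stops receiving gradient. They named this effect \emph{modality competition}.

Their theory also predicts who wins. Each modality is scored by its signal strength and by the initial alignment of its best neuron with the class feature. The alignment is random, so each modality should win with probability $p_r\ge m^{-O(1)}$, where $m$ is the number of neurons per class. The test error of joint training is then the $p_r$-weighted average of the uni-modal errors. On this account the lottery is at least tilted sensibly: a stronger signal helps, and irrelevant input content plays no part. We ask how far these conclusions can be pushed.

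\Msg{Fundamental Questions}{\it 1. For which data is modality competition a lottery, and how small can a winning probability be?\\
2. Can joint training reliably discard a modality that is better in every respect?}

\subsection{Our Contributions}
We keep the data model, the network and the algorithm of~\cite{huang}. Let $D_r$ be the \emph{nuisance energy} of modality $\cM_r$, the expected squared norm of its off-target features and Gaussian noise.
\begin{itemize}
\item We determine the length of the race up to a factor $1+o(1)$, and its winner except in near ties (Theorem~\ref{thm-time}). The rule of~\cite{huang} is the limit $D_r\ll\log m$ of our formula. For $D_r\gg\log m$, which includes the parameters chosen in~\cite{huang}, the initialization drops out of the leading term.
\Msg{Nuisance Advantage}{Of two modalities with the same signal, the one with more nuisance energy is learned first. A constant factor in nuisance energy can make up for any constant factor in signal strength.}
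\item We find the range of the bound $p_r\ge m^{-O(1)}$. It holds for $D_r=O(\log m)$. For larger $D_r$ it fails whenever the two modalities differ in speed by a constant factor. We give the exact exponent of the winning probability, and the sharp threshold above which one modality wins all classes (Theorem~\ref{thm-prob}).
\item We follow training far past the race (Theorem~\ref{thm-long}) and obtain an example that answers the second question positively (Corollary~\ref{cor}). Its test error is the largest that a weighted average of uni-modal errors can be, and exceeds the best uni-modal error by an arbitrary polynomial factor.
\end{itemize}
Section~\ref{sec-rel} reviews earlier work, and Sections~\ref{sec-not} and~\ref{sec-setup} fix the setting. Section~\ref{sec-main} states the results and Section~\ref{sec-out} outlines their proofs. The appendices give complete proofs, which use no theorem of~\cite{huang}.

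\section{Related Work}\label{sec-rel}
\paragraph{Theory of modality competition.}
The closest work is~\cite{huang}. From it we take the model, the split of training into two phases, and the use of an induction hypothesis on pre-activations. Its race argument comes from Allen-Zhu and Li~\cite{az}. In their model different features occupy different patches, so the effect studied here does not contradict their analysis. Tang et al.~\cite{tang} adopt the score of~\cite{huang} in the same sparse coding model, under the name effective competitive strength. Du et al.~\cite{du} study under-trained encoders, and Peng et al.~\cite{peng} counter them by slowing down the better-performing modality. Zhang, Latham and Saxe~\cite{zhang} show that a late-fusion \emph{linear} network first learns the modality with the larger input--output correlation, which need not be the more useful one. Adding independent centered noise to a modality changes neither that correlation nor the score of~\cite{huang}. In our results it changes the winner.

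\paragraph{Noise and feature learning.}
When features compete, noise is usually a handicap. Networks favor the feature with the smaller noise-to-signal ratio in~\cite{yang}, and adding noise to one feature helps the \emph{other} features in~\cite{tamkin}. With few samples, memorizing noise can outpace learning the signal~\cite{cao}. Our sample is large, and the noisy modality wins by learning its true features. The idea that a random perturbation enlarges the gradient near a flat saddle is known from single-index models, through smoothing of the loss~\cite{damian} and shifts of the input~\cite{cmm}. We show that the clutter in the data acts as such a perturbation, and we quantify its effect on the competition.

\section{Notations}\label{sec-not}
We write $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$. Limits are taken as $K\to\infty$. The relations $x\lesssim y$ and $x\asymp y$ mean $x=O(y)$ and $x=\Theta(y)$, and $\tO$ suppresses powers of $\log K$. As in~\cite{huang}, an event holds \emph{w.h.p.} if it fails with probability $e^{-\Omega(\log^2K)}$. The letter $C$ denotes a constant that may change from line to line, and $G$ is a standard Gaussian variable independent of everything else.

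\section{Problem Setup}\label{sec-setup}
\subsection{Data Distribution}
The label $y$ is uniform on $[K]$. For $r\in[2]$, modality $\cM_r$ is
\[
\X^r=\M^r(z^r+\alpha^r)+\xi^r\in\R^{d_r},
\]
where $\M^r$ has orthonormal columns $\M^r_1,\dots,\M^r_K$. Given $y$, the vectors $z^r,\alpha^r,\xi^r$ of one modality are independent. The two modalities may depend on each other in any way.

\paragraph{Sparse vector.}
Given $y$, modality $\cM_r$ is \emph{insufficient} with probability $\mu_r=K^{-\Theta(1)}$ and \emph{sufficient} otherwise. Given $y$ and this type, the coordinates of $z^r$ are independent. The off-target coordinates $z^r_j$, $j\ne y$, are identically distributed and non-zero with probability $s/K$.
\begin{itemize}
\item For sufficient data, $z^r_y$ is distributed as $A_r\in[1,C_0]$, and a non-zero off-target coordinate as $B_r\in(0,\frac12)$. The constant $C_0$ and the laws of $A_r,B_r$ do not depend on $K$.
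\item For insufficient data, $0\le z^r_y\lesssim K^{-0.05}$, and non-zero off-target coordinates lie in $[1/\polylog(K),\frac12]$.
\end{itemize}

\paragraph{Noise model.}
The Gaussian noise is $\xi^r\sim\mathcal N(0,\sigma_{g,r}^2\mathbf I)$ with $\sigma_{g,r}\ge0$. The feature noise $\alpha^r$ is any random vector in $[0,K^{-0.6}]^K$ with $\alpha^r_y=0$. The \emph{nuisance energy} of $\cM_r$ is
\[
D_r=s\,\E B_r^2+\sigma_{g,r}^2d_r,\qquad\text{and we put } D=\max\{D_1,D_2\}.
\]

\subsection{Learner Network}
Fix an integer $q\ge3$. The smoothed ReLU $\sigma$ is given by $\sigma(0)=0$ and $\sigma'(x)=\min\{1,(x_+/\beta)^{q-1}\}$. The multi-modal network is $f=f^1+f^2$, where
\[
f^r_j(\X^r)=\sum_{l=1}^m\sigma(\la w_{j,l,r},\X^r\ra),\qquad j\in[K].
\]
The weights start as independent $\mathcal N(0,\sigma_0^2\mathbf I)$ vectors. They are trained by gradient descent with step $\eta$ on the average cross-entropy loss of $n$ independent samples. The uni-modal network of $\cM_r$ is $f^r$ trained alone in the same way.

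\paragraph{Global assumptions.}
\begin{itemize}
\item $\log K\le m\le\polylog(K)$, $\ \beta=1/\polylog(K)$, $\ m\beta\to0$, and $0<\eta\le1$.
\item $K^{q+3}\le n\le\poly(K)$ and $1\le s\le K^{0.1}$.
\item $D_1\asymp D_2$, $\ D\to\infty$, $\ D\lesssim K^{0.1}$, and $\sigma_0D\le K^{-\Omega(1)}$.
\end{itemize}
These cover the values $s=K^{0.1}$ and $\sigma_0=K^{-1/2}$ of~\cite{huang}. We use their measure of feature learning,
\[
\Gamma^{(t)}_{j,r}=\max_{l\in[m]}\la w^{(t)}_{j,l,r},\M^r_j\ra_+ .
\]
\begin{definition}[Winning Modality]
Let $\beta_0=\beta/(2C_0)$, and let $T_j$ be the first iteration with $\max_r\Gamma^{(t)}_{j,r}\ge\beta_0$. Modality $\cM_r$ \emph{wins} class $j$ if $\Gamma^{(T_j)}_{j,r}\ge\beta_0>\Gamma^{(T_j)}_{j,3-r}$. We denote the probability of this event, over data and initialization, by $p_{j,r}$.
\end{definition}

\section{Main Results}\label{sec-main}
\subsection{The Winner of the Race}
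Define $\nu_r=\sigma_0\sqrt{D_r}$ and
\[
H_r(v)=\E\big[A_r(A_rv+G)_+^{q-1}\big],\qquad J_r(v)=\int_v^\infty\frac{dx}{H_r(x)},\qquad
\tau_{j,r}=\frac{K\beta^{q-1}}{\eta\,\nu_r^{q-2}}\;J_r\Big(\frac{\Gamma^{(0)}_{j,r}}{\nu_r}\Big).
\]
The function $J_r$ is finite and continuous, and decreases strictly to $0$.

\begin{theorem}\label{thm-time}
Fix $\eps\in(0,1)$. With probability $1-K^{-\Omega(D)}$, for every class $j$:
\begin{itemize}
\item $T_j=(1\pm\eps)\min\{\tau_{j,1},\tau_{j,2}\}$.
\item If $\tau_{j,3-r}\ge(1+\eps)\tau_{j,r}$, then $\cM_r$ wins, and $\Gamma^{(t)}_{j,3-r}\lesssim\nu_{3-r}+\Gamma^{(0)}_{j,3-r}$ for all $t\le T_j$.
\end{itemize}
\end{theorem}

\paragraph{Two regimes.}
Typically $\Gamma^{(0)}_{j,r}/\nu_r\approx\sqrt{2\log m/D_r}$. If $D\ll\log m$, this ratio is large. Since $J_r(v)\sim v^{2-q}/((q-2)\E A_r^q)$ as $v\to\infty$, the race then favors the larger value of $\Gamma^{(0)}_{j,r}(\E A_r^q)^{1/(q-2)}$. This is the rule of~\cite{huang}. If $D\gg\log m$, the ratio tends to $0$, and the race favors the larger \emph{speed}
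\[
\Lambda_r=D_r^{(q-2)/2}/J_r(0),
\]
which is not random. For a constant amplitude $A_r=a_r$, a change of variables shows that $\Lambda_r$ equals $a_r^2D_r^{(q-2)/2}$ times a constant depending only on $q$.

\begin{theorem}\label{thm-prob}
\textup{(a)} If $D=O(\log m)$, then $p_{j,r}\ge m^{-O(1)}$ for all $j$ and $r$.

\smallskip\noindent Suppose instead that $D=\omega(\log m)$ and $\Lambda_1/\Lambda_2\to\lambda>1$. Define $v_*>0$ by $J_2(v_*)=J_2(0)/\lambda$, and put $I=v_*^2/2$.

\smallskip\noindent\textup{(b)} Both $p_{j,2}$ and $1-p_{j,1}$ equal $\exp(-(I+o(1))D_2)$.

\smallskip\noindent\textup{(c)} Fix $\eps>0$. The probability that $\cM_1$ wins all $K$ classes tends to $1$ if $ID_2\ge(1+\eps)\log K$, and to $0$ if $ID_2\le(1-\eps)\log K$.
\end{theorem}

\paragraph{A noisy copy beats the original.}
Take $s=K^{0.1}$. Let $\X^1$ be $\X^2$ plus independent isotropic Gaussian noise of total variance $\eps D_2$, for any fixed $\eps>0$. Then $\X^1$ says nothing about the label beyond what $\X^2$ says. Yet $\lambda=(1+\eps)^{(q-2)/2}>1$, so the copy wins every class with probability $1-\exp(-\Omega(K^{0.1}))$.

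\subsection{Joint Training after the Race}
The loser of the race could in principle recover later. We exclude this for the following family of instances:
\begin{equation}\label{inst}
\alpha^r=0,\quad\xi^r=0,\quad A_r=a_r,\quad B_r=b_r\le\frac{a_r}{10},\quad s\ge\log^2K,\quad \frac1K\le\sigma_0^{q-2}\le\frac{K^{-0.3}}{s^{q/2}},
\end{equation}
where $a_r,b_r$ are constants. For every $q\ge3$ this family contains instances with $\sigma_0^{q-2}=1/K$, the scaling in the appendix of~\cite{huang}. For $q\in\{3,4\}$ it allows the values $s=K^{0.1}$, $\sigma_0=K^{-1/2}$ of their main text. Let $n_r$ be the number of training samples in which $\cM_r$ is insufficient, and put
\[
T^{r}=\frac1\eta\min\Big\{\exp(K^{0.05}),\ \frac{n}{Kn_r}\Big\},\qquad\text{with } n/0=\infty .
\]

\begin{theorem}\label{thm-long}
Assume \eqref{inst} and $a_1^2b_1^{q-2}>a_2^2b_2^{q-2}$. Then w.h.p.\ $\cM_1$ wins every class, and at every iteration $t$ with $K^2/\eta\le t\le T^1$:
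\begin{itemize}
\item For all $j$, $\ \Gamma^{(t)}_{j,1}\ge(\log K)/(a_1m)$ and $\Gamma^{(t)}_{j,2}\lesssim\sigma_0\sqrt s$.
\item The network $f$ is correct on every training sample in which $\cM_1$ is sufficient.
\item Both $f$ and its first branch $f^1$ have test error $(1+o(1))\mu_1$.
\end{itemize}
Also, w.h.p.\ the uni-modal network of each $\cM_r$ has test error $(1+o(1))\mu_r$ for $K^2/\eta\le t\le T^r$.
\end{theorem}
By a Chernoff bound, these time windows are w.h.p.\ non-empty when $\mu_r\le K^{-4}$.

\begin{corollary}[The Worse Modality Takes Over]\label{cor}
Let $q\in\{3,4\}$, $s=K^{0.1}$, $\sigma_0=K^{-1/2}$, $n=K^7$, and let $h>0$ be any constant. Consider the instance \eqref{inst} with
\begin{center}
\begin{tabular}{c|ccc}
 & signal $a_r$ & clutter $b_r$ & insufficient rate $\mu_r$\\\hline
$\cM_1$ & $1$ & $1/10$ & $K^{-8}$\\
$\cM_2$ & $2$ & $1/100$ & $K^{-8-h}$
\end{tabular}
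\end{center}
With probability $1-O(1/K)$, $\cM_1$ wins every class, and the following holds whenever $K^2\le\eta t\le\exp(K^{0.05})$. The jointly trained network $f$ has zero training error. The networks $f$, $f^1$ and the uni-modal network of $\cM_1$ all have test error $(1+o(1))K^{-8}$. The uni-modal network of $\cM_2$ has test error $(1+o(1))K^{-8-h}$.
\end{corollary}

\paragraph{Discussion of the earlier bound.}
We use the numbering of the arXiv version of~\cite{huang}. Theorem~5.2 there asserts that $f^1$ has test error at least $1/K$ with probability $p_2\ge m^{-O(1)}$. In Corollary~\ref{cor} this event has probability $O(1/K)$. For $q=4$, the example meets both of their prescriptions for $\sigma_0$. Their rule also names the wrong winner for almost every class: as $\Gamma^{(0)}_{j,1}/\Gamma^{(0)}_{j,2}\to1$ in probability and $a_2=2a_1$, it selects $\cM_2$ with probability $1-o(1)$.

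The discrepancy comes from item (i) of their Induction Hypothesis~A.4. It takes $\la w_{j,l,r},\X^r\ra$ to be $\la w_{j,l,r},\M^r_j\ra z^r_j$ up to an error $\widetilde o(\sigma_0)$. Already at initialization, this error has standard deviation about $\sigma_0\sqrt{D_r}$, which is of order $\sigma_0K^{0.05}$. Their qualitative conclusions, that modalities compete and that joint training can lose to a uni-modal network, do hold in our example.

\section{Proof Outline}\label{sec-out}
\paragraph{Phase 1: the nuisance smooths the activation.}
On a sample of its own class, a neuron has pre-activation $\nu_r(z_jv+\zeta)$. Here $\nu_rv$ is its weight on the class feature, and $\nu_r\zeta$ is its response to the nuisance. The nuisance is spread over many directions, so the weights producing $\zeta$ hardly move, and $\zeta$ is nearly a standard Gaussian across the training samples. Averaging $\sigma'$ over $\zeta$ gives
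\[
v^{(t+1)}\approx v^{(t)}+\frac{\eta\,\nu_r^{q-2}}{K\beta^{q-1}}\,H_r(v^{(t)}).
\]
This replaces the power iteration of~\cite{az,huang}. Because $H_r(0)>0$, a neuron needs no initial alignment to start growing. The slower modality can win only if one of its neurons starts at about $v_*$, which is $v_*\sqrt{D_2}$ standard deviations above the mean. To obtain the exact exponent, we prove the approximation outside an event much rarer than this.

\paragraph{Phase 2: the winner keeps its lead.}
The loser is only a constant factor behind in time, so we must bound all the gradient it receives afterwards. The classes interact through their off-target features. We show that the weakest class keeps improving, while a class far ahead of the weakest stops growing. This bounds the residual on each sufficient sample by a small power of $K$ times the growth rate of the smallest correct-class logit. That logit grows only logarithmically in time, so the loser stays in place for $\exp(K^{\Omega(1)})$ iterations.

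\section{Conclusions}
For modalities of different speeds, competition is a lottery only while the nuisance energy is at most logarithmic in the width. Beyond that point the data decide, and they can decide for the worse modality on every class. Winning is therefore not evidence that a modality is more informative.

Theorems~\ref{thm-time} and~\ref{thm-prob} allow random amplitudes and both kinds of noise. We prove persistence only for the family \eqref{inst}, and only while insufficient training samples have a small cumulative effect. The mechanism relies on the smoothing exponent $q\ge3$, as does that of~\cite{huang}. We make no claim about the plain ReLU or about networks used in practice.

\appendix
\section{Proofs for the Race}
\subsection{Notations and Preliminaries}
Put $L=\log K$ and $\be=\eta/K$. When we work inside one modality we drop the index $r$, except on $D_r$. For a function $\phi$ of a sample, let
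\[
P_j\phi=\frac Kn\sum_{\text{training samples with }y=j}\phi,\qquad \bar P=\frac1K\sum_jP_j .
\]
Call an event \emph{overwhelming} if it fails with probability $K^{-\Omega(D)}$. Since $D\to\infty$, we may intersect $\poly(K)$ such events. Note that $s\lesssim D$, and that $\sigma_g\lesssim K^{-0.45}$ because $d\ge K$.

\paragraph{Network gradient.}
Let $\ell_j=e^{f_j}/\sum_ie^{f_i}$. All logits are non-negative, so the denominator is at least $K$. Writing $\sigma'$ for $\sigma'(\la w^{(t)},\X\ra)$, a neuron $w$ of class $j$ is updated by
\begin{equation}\label{gd}
w^{(t+1)}=w^{(t)}+\be\,P_j\big[(1-\ell_j)\sigma'\X\big]-\be\sum_{i\ne j}P_i\big[\ell_j\sigma'\X\big].
\end{equation}
The activation is convex, and $x_+-\beta\le\sigma(x)\le x_+$. For $v\ge-1$ the definitions give
\begin{equation}\label{HJ}
H(v)\asymp(1+v_+)^{q-1},\qquad 0\le H'(v)\lesssim(1+v_+)^{q-2},\qquad J(v)\asymp(1+v_+)^{2-q}.
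\end{equation}

\paragraph{Probability facts.}
Besides the Chernoff and Hoeffding bounds and Lyapunov's central limit theorem, we use three standard results~\cite{blm,ds}.
\begin{itemize}
\item A $1$-Lipschitz function of a standard Gaussian vector is within $x$ of its mean with probability at least $1-2e^{-x^2/2}$.
\item An $N\times d$ standard Gaussian matrix has norm at most $\sqrt d+2\sqrt N$ with probability at least $1-e^{-N/2}$.
\item (Rosenthal.) Independent centered variables satisfy $\E(\sum Y_i)^{2q}\le C_q\big((\sum\E Y_i^2)^q+\sum\E Y_i^{2q}\big)$.
\end{itemize}

\subsection{Data and Neurons at Initialization}
\begin{lemma}[Data]\label{lem-data}
Let $\delta=CK^{-0.1}$, or $\delta=CK^{-0.4}$ if $\alpha=0$. With overwhelming probability, for all $j$ and both modalities:
\begin{itemize}
\item[(a)] $P_j1=1+o(1)$.
\item[(b)] Every training sample has $\|\X\|\lesssim\sqrt{DL}$ and $|\la\M_j,\X\ra-z_j|\le K^{-0.3}$.
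\item[(c)] Every unit vector $x$ has $P_j\la x,\X-z_j\M_j\ra^2\le\delta^2$ and $\bar P\la x,\X\ra^2\le\delta^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is a Chernoff bound. In particular, each class has $N\ge K^{q+2}/2\ge K^5/2$ samples.

For (b), with overwhelming probability $z$ has at most $DL$ non-zero coordinates, $\|\xi\|\le\sigma_g(\sqrt d+\sqrt{DL})$, and $|\la\M_j,\xi\ra|\le\sigma_g\sqrt{DL}$. Also $\|\alpha\|\le K^{-0.1}$ and $\alpha_j\le K^{-0.6}$.

For (c) we treat the three summands of $\X$ separately. The feature noise has norm at most $K^{-0.1}$. By the matrix bound, the Gaussian noise has root mean square $O(\sigma_g+\sqrt{D/N})=O(K^{-0.45})$ in every direction. Next consider the second-moment matrix of $z$, or of $(z_i)_{i\ne j}$ given $y=j$. Its diagonal entries are $O(s/K)$ and its other entries are $O(s^2/K^2)$. By Hoeffding's bound, the sample averages are within $K^{-2}$ of these entries, except with probability $e^{-\Omega(K)}$. The row sums of the empirical matrix, and hence its norm, are then $O(s^2/K)=O(K^{-0.8})$.
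\end{proof}

For a neuron $l$ of class $j$, write
\[
w^{(0)}_{j,l}=\nu v_l^{(0)}\M_j+g_l\quad\text{with } g_l\perp\M_j,\qquad \zeta_l=\la g_l,\X\ra/\nu .
\]
The numbers $v^{(0)}_l$ have law $\mathcal N(0,1/D_r)$ and are independent over neurons, classes and modalities.

\begin{lemma}[Neurons]\label{lem-init}
Fix $\eps'\in(0,1)$. With overwhelming probability, for all $j,l,r$:
\begin{itemize}
\item[(a)] $|v_l^{(0)}|\le2\sqrt L$, $\ \max_{l'}v^{(0)}_{l'}\ge-\eps'$, and $|\zeta_l|\lesssim\sqrt D\,L$ on every training sample.
\item[(b)] $P_j\zeta_l^{2q}\le C$ and $\bar P\zeta_l^{2q}\le C$, where $C$ does not depend on $\eps'$.
\item[(c)] $\big|P_j\big[z_j(z_jv+\zeta_l)_+^{q-1}\big]-H(v)\big|\le\eps'(1+v_+)^{q-1}$ for all $v\in\R$.
\end{itemize}
\end{lemma}
\begin{proof}
The first and third bounds in (a) follow from Gaussian tails and Lemma~\ref{lem-data}(b). The second fails with probability at most $\exp(-m\eps'^2D_r/2)$, and $m\ge L$.

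\emph{Step 1: good weights.} Drop the index $l$, and put $\gamma_i=\la g,\M_i\ra/\sigma_0$, so that $\gamma_j=0$. By Gaussian concentration with $x=\sqrt{DL}$, with overwhelming probability
\[
\Big|\sum_i\gamma_i\Big|\le\sqrt{KDL},\qquad\sum_i\gamma_i^2\sim K,\qquad\|g\|^2\sim\sigma_0^2d,\qquad\sum_i\gamma_i^{2q}\lesssim K+(DL)^q .
\]
For each label, $(\E_\alpha\la g/\sigma_0,\M\alpha\ra^{2q})^{1/(2q)}$ is a $K^{-0.1}$-Lipschitz function of $g/\sigma_0$ with mean $O(K^{-0.1})$. So it is $O(K^{-0.1}\sqrt{DL})=o(1)$ with overwhelming probability. Fix a vector $g$ with all these properties. The estimates below are uniform over such $g$.

\emph{Step 2: the law of $\zeta$.} Condition on the label $y$ and the type of a sample. Then
\[
\zeta=\frac{\gamma_yz_y}{\sqrt{D_r}}+\sum_{i\ne y}\frac{\gamma_iz_i}{\sqrt{D_r}}+\frac{\la g,\xi\ra}{\nu}+\frac{\la g,\M\alpha\ra}{\nu}.
\]
The first term vanishes if $y=j$. Averaged over $y$, its $2q$-th moment is $O(D^{-q}+L^q/K)=o(1)$. The last term also has $2q$-th moment $o(1)$. The second term is a sum of independent variables, with mean $O(s\sqrt{L/K})=o(1)$ and variance $O(1)$. The central $2q$-th moments of its summands add up to
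\[
O\Big(D^{-q}\,\frac sK\,\big(K+(DL)^q\big)\Big)=o(1).
\]
For sufficient data with $y=j$, its variance is $s\E B^2/D_r+o(1)$. The third term is an independent centered Gaussian of variance $\sigma_g^2d/D_r+o(1)$. These two variances add up to $1+o(1)$.

By Rosenthal's inequality, $\E[\zeta^{2q}\mid y=j]$ and $\E\zeta^{2q}$ are $O(1)$. Given $y=j$ and the type, $\zeta$ is independent of $z_j$. Since $\mu\to0$, Lyapunov's theorem shows that the law of $(z_j,\zeta)$ given $y=j$ converges weakly to that of $(A,G)$.

\emph{Step 3: the training set.} By (a), truncating $|\zeta|$ at $K^{0.06}$ changes nothing on the training set. Hoeffding's bound for the truncated $2q$-th powers has failure probability $\exp(-\Omega(NK^{-0.24q}))$. This proves (b).

For (c), consider $\phi_v(z,\zeta)=z(zv+\zeta)_+^{q-1}/(1+v_+)^{q-1}$ on $[0,C_0]\times\R$. These functions and their gradients are $O((1+|\zeta|)^{q-1})$, uniformly in $v$. (For $v<0$, note that $z|v|\le|\zeta|$ wherever $zv+\zeta>0$.) Multiply them by a continuous cutoff in $\zeta$ at a large constant level. By (b), this changes both $P_j\phi_v$ and $\E\phi_v(A,G)$ by at most $\eps'/4$. By the Arzel\`a--Ascoli theorem, the resulting family has a finite $\eps'/10$-net in the supremum norm, independent of $K$. Each member $\phi$ of the net is bounded and continuous. So Step~2 and Hoeffding's bound give $|P_j\phi-\E\phi(A,G)|\le\eps'/10$ with overwhelming probability, and (c) follows.
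\end{proof}

\subsection{Dynamics of the Race}
\begin{lemma}\label{lem-dyn}
Assume the conclusions of Lemmas~\ref{lem-data} and~\ref{lem-init} for a small enough $\eps'$. Fix a class $j$ and a modality, and put $\kappa=\be\nu^{q-2}/\beta^{q-1}$. For $t\le T_j$ we can write
\[
w^{(t)}_{j,l}=g_l+\nu v_l^{(t)}\M_j+\Delta_l^{(t)},
\]
where each $v_l^{(t)}$ is non-decreasing in $t$, and $V^{(t)}=\max_lv_l^{(t)}$ satisfies $\nu V_+^{(t)}\lesssim\beta$ and
\begin{equation}\label{dyn}
\|\Delta_l^{(t)}\|\le C\delta\nu(1+V^{(t)}_+),\qquad J(V^{(t)})=J(V^{(0)})-(1\pm C\eps')\kappa t .
\end{equation}
The constant $C$ does not depend on $\eps'$.
\end{lemma}
\begin{proof}
Set $\Delta_l^{(0)}=0$, and split \eqref{gd} as
\begin{align*}
v_l^{(t+1)}-v_l^{(t)}&=(\be/\nu)\,P_j\big[(1-\ell_j)\sigma'z_j\big]\ \ge0,\\
\Delta_l^{(t+1)}-\Delta_l^{(t)}&=\be\,P_j\big[(1-\ell_j)\sigma'\cdot(\X-z_j\M_j)\big]-\be\sum_{i\ne j}P_i\big[\ell_j\sigma'\X\big].
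\end{align*}
We use induction, for both modalities at once. Suppose \eqref{dyn} holds at some $t<T_j$. Write $V=V^{(t)}\ge-\eps'$ and $Q=1+V_+$. Then $\Gamma_j^{(t)}=\nu V_++o(\nu Q)$ is less than $\beta_0$, and $\nu=o(\beta)$. Hence $\nu Q\le(1+o(1))\beta_0$.

We have $\delta\sqrt{DL}=o(1)$ and $|v_l^{(t)}|\le2\sqrt L+Q$. So Lemma~\ref{lem-data}(b) gives, on every training sample,
\begin{equation}\label{pre}
\la w^{(t)}_{j,l},\X\ra=\nu\big(z_jv_l^{(t)}+\zeta_l+o(Q)\big).
\end{equation}
Since $\nu|\zeta_l|\lesssim\sigma_0DL=o(\beta)$, this is at most $\beta/2+o(\beta)$. Thus $\sigma'(x)=(x_+/\beta)^{q-1}$ at every pre-activation $x$ of class $j$, in both modalities. Moreover $f_j\le2m\beta=o(1)$. So $\ell_j\le2/K$ on every training sample, whatever the state of the other classes.

Insert \eqref{pre} into the first update. By Lemma~\ref{lem-init}(b), the term $o(Q)$ and the factor $1-\ell_j$ contribute $o(\kappa Q^{q-1})$. Lemma~\ref{lem-init}(c) then gives
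\[
v_l^{(t+1)}=v_l^{(t)}+\kappa H(v_l^{(t)})\pm2\eps'\kappa Q^{q-1}.
\]
The function $H$ is increasing. Taking the maximum over $l$ and using \eqref{HJ}, we get
\begin{equation}\label{step}
V^{(t+1)}-V=(1\pm C\eps')\,\kappa H(V)\asymp\kappa Q^{q-1}.
\end{equation}
This increment is $o(Q)$, because $\kappa Q^{q-2}\lesssim\be/\beta$. So $\nu V_+^{(t+1)}\lesssim\beta$, and by \eqref{HJ} the function $H$ varies by a factor $1+o(1)$ on $[V,V^{(t+1)}]$. It follows that $J(V)-J(V^{(t+1)})=(1\pm C\eps')\kappa$.

For the second update, take the inner product with a unit vector and apply Cauchy--Schwarz. Since $\ell_j\le2/K$, Lemma~\ref{lem-data}(c) and Lemma~\ref{lem-init}(b) give
\[
\|\Delta_l^{(t+1)}-\Delta_l^{(t)}\|\le\be\delta\Big(\sqrt{P_j\sigma'^2}+2\sqrt{\bar P\sigma'^2}\Big)\lesssim\delta\nu\kappa Q^{q-1}\lesssim\delta\nu\,(V^{(t+1)}-V).
\]
The constant in the inductive bound on $\Delta_l$ entered only through $o(\cdot)$ terms, so the implied constants here do not depend on it. Summing over the iterations proves \eqref{dyn} at $t+1$.
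\end{proof}

\subsection{Main Theorems for the Race}
\begin{proof}[Proof of Theorem~\ref{thm-time}]
Choose $\eps'$ much smaller than $\eps$. We have $V^{(0)}_+=\Gamma^{(0)}_{j,r}/\nu_r$ and $V^{(0)}\ge-\eps'$. By \eqref{HJ}, $J(V^{(0)})=(1\pm C\eps')\kappa\tau_{j,r}$. So \eqref{dyn} gives, for each modality and all $t\le T_j$,
\begin{equation}\label{ratio}
\frac{J(V^{(t)})}{J(V^{(0)})}=1-(1\pm C\eps')\frac t{\tau_{j,r}} .
\end{equation}
The left side is positive. Hence $T_j\le(1+C\eps')\min_r\tau_{j,r}$.

A modality with $\Gamma^{(T_j)}_{j,r}\ge\beta_0$ has $V^{(T_j)}\ge K^{\Omega(1)}$, while $V^{(0)}\le2\sqrt L$. For this modality the left side of \eqref{ratio} is $o(1)$ at $t=T_j$. So $T_j\ge(1-C\eps')\tau_{j,r}$, which proves the first statement.

Now let $\tau_{j,3-r}\ge(1+\eps)\tau_{j,r}$. For $\cM_{3-r}$, the right side of \eqref{ratio} stays above $\eps/3$ up to time $T_j$. By \eqref{HJ}, this modality has
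\begin{equation}\label{loser}
1+V_+^{(t)}\lesssim1+V^{(0)}_+\qquad\text{for } t\le T_j .
\end{equation}
Therefore $\Gamma^{(t)}_{j,3-r}\lesssim\nu_{3-r}+\Gamma^{(0)}_{j,3-r}=o(\beta_0)$, and $\cM_r$ wins.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-prob}]
Put $Y_{j,r}=\Gamma^{(0)}_{j,r}/\nu_r$. These variables are independent, and each is the positive part of a maximum of $m$ independent $\mathcal N(0,1/D_r)$ variables. The failure probability $K^{-\Omega(D)}$ in Theorem~\ref{thm-time} is $\exp(-\omega(D+\log m))$, which is negligible in every estimate below.

(a) By \eqref{HJ} and $D_1\asymp D_2$, there is a constant $C$ such that $Y_{j,r}\ge C(1+Y_{j,3-r})$ implies $\tau_{j,3-r}\ge2\tau_{j,r}$. With probability at least $1/2$ we have $Y_{j,3-r}\le x:=2\sqrt{\log m/D_{3-r}}$. Independently, a given neuron of $\cM_r$ has $v^{(0)}_l\ge C(1+x)$ with probability $\exp(-O(D+\log m))=m^{-O(1)}$.

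(b) By definition,
\[
\frac{\tau_{j,2}}{\tau_{j,1}}=(1+o(1))\,\frac{J_2(Y_{j,2})}{J_2(v_*)}\cdot\frac{J_1(0)}{J_1(Y_{j,1})}.
\]
Fix $x\in(0,v_*)$. If $Y_{j,2}\le v_*-x$, this ratio exceeds a constant greater than $1$, so $\cM_1$ wins. Hence
\[
p_{j,2}\le1-p_{j,1}\le m\exp\big(-(v_*-x)^2D_2/2\big)+K^{-\Omega(D)} .
\]
Conversely, for a small enough constant $x'>0$, the ratio is below a constant less than $1$ on the event
\[
\mathcal E_j=\{Y_{j,2}\ge v_*+x,\ Y_{j,1}\le x'\},
\]
and then $\cM_2$ wins. Since $D=\omega(\log m)$, we have $\Pr(Y_{j,1}\le x')\to1$. Thus
\[
\Pr(\mathcal E_j)\ge\exp\big(-(1+o(1))(v_*+x)^2D_2/2\big).
\]
Letting $x\to0$ proves (b).

(c) The first statement follows from (b) and a union bound. For the second, a small enough $x$ gives $\Pr(\mathcal E_j)\ge K^{-1+\eps/2}$. The events $\mathcal E_j$ are independent, so one of them occurs with probability $1-o(1)$.
\end{proof}

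\section{Proofs for Training after the Race}
\subsection{Notations and Preliminaries}
Assume the hypotheses of Theorem~\ref{thm-long}. There is no noise, so we identify $\X^r$ with $z^r$, and each weight vector with its $K$ dictionary coordinates. Write $a=a_1$, $b=b_1$, $c=b/a\le0.1$ and $\nu=\nu_2\asymp\nu_1$. Put $\theta=K^{-1/(4(q-2))}$. From \eqref{inst},
\begin{equation}\label{par}
\nu^{2-q}=o(K),\qquad s\nu^{q-2}\lesssim K^{-0.3},\qquad\nu L=o(\theta),\qquad\theta\ge K^{-1/4},\qquad\sigma'(\theta)=\tO(K^{-1/4})\,\theta .
\end{equation}
Let $\cS=\{k\ne y:z^1_k\ne0\}$. For the first encoder, define
\begin{gather*}
u_{j,l}=\la w_{j,l,1},\M^1_j\ra,\qquad e_{j,l}=\la w_{j,l,1},\X^1\ra-u_{j,l}z^1_j,\\
U_j=\max_lu_{j,l},\qquad\Phi_j=\sum_l(u_{j,l})_+,\qquad E_j=\exp(a\Phi_j).
\end{gather*}
Let $E_{\min}$ and $E_{\max}$ be the smallest and largest $E_j$.

\paragraph{Typical inputs.}
Call an input \emph{typical} if each modality has between $1$ and $2s$ non-zero off-target coordinates, and $|\zeta_l|\le L$ for all $2Km$ neurons. Given an input with the first property, each $\zeta_l$ is a centered Gaussian of variance $O(1)$. Since $s\ge L^2$, an input is atypical with probability $e^{-\Omega(L^2)}$ over input and initialization. So w.h.p.\ all training samples are typical. By Markov's inequality, the initialization is w.h.p.\ such that a fresh input is atypical with probability $e^{-\Omega(L^2)}$.

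\paragraph{State during the race.}
For any fixed $x>0$, w.h.p.\ all neurons have $|v_l^{(0)}|\le x$. Also $\Lambda_1/\Lambda_2=a_1^2b_1^{q-2}/(a_2^2b_2^{q-2})>1$. By Theorem~\ref{thm-time}, w.h.p.\ $\cM_1$ wins every class, and $\be T_j\lesssim\nu^{2-q}$. Apply Lemma~\ref{lem-dyn} with $\delta=CK^{-0.4}$, together with \eqref{loser}. For $t\le T_j$ and all typical inputs, we get
\begin{equation}\label{start}
|e_{j,l}|\le\nu_1L+O(\delta\beta\sqrt s)=o(\theta),\qquad|\la w_{j,l,2},\X^2\ra|\le2\nu L,\qquad\Gamma_{j,2}\lesssim\nu .
\end{equation}

\paragraph{Main step and remainder.}
Split each update in two. The \emph{main step} comes from the samples in which $\cM_1$ is sufficient, and the \emph{remainder} from the other $n_1$ samples. Since $\eta T^1n_1/n\le1/K$, the remainders up to time $T^1$ move a coordinate of a neuron by a total of $O(1/K)$ times the largest value of $\sigma'$ at that neuron.

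From now on, $P_i$ sums only over samples in which $\cM_1$ is sufficient. By Chernoff bounds, w.h.p.
\begin{equation}\label{count}
\begin{gathered}
P_i1=1+o(1),\qquad P_i\I\{k\in\cS\}=(1+o(1))\frac sK\quad(k\ne i),\\
\sum_iP_iz^r_k\lesssim s,\qquad\sum_{i\ne j}P_i\big[\I\{j\in\cS\}z^1_k\big]\lesssim\frac{s^2}K\quad(k\ne j).
\end{gathered}
\end{equation}
We fix an outcome with all the properties above. The rest of the proof is deterministic. Define
\[
R_j=P_j[1-\ell_j]\lesssim1,\qquad N_j=\sum_{i\ne j}P_i\big[\ell_j\I\{j\in\cS\}\big]\lesssim s .
\]
The main step changes $u_{j,l}$ by
\begin{equation}\label{du}
\be a\,P_j\big[(1-\ell_j)\,\sigma'(au_{j,l}+e_{j,l})\big]-\be b\sum_{i\ne j}P_i\big[\ell_j\I\{j\in\cS\}\,\sigma'(bu_{j,l}+e_{j,l})\big],
\end{equation}
which is $O(K^{-0.9})$. So a main step changes $U_j$ and $\log E_j$ by $\tO(K^{-0.9})$, and the remainders change them by $\tO(1/K)$ in total. The next fact therefore applies to these quantities, and to differences of their maxima and minima over $j$, with $d_t$ the effect of the main step.

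\begin{fact}[Barrier]\label{barrier}
Let $\iota=K^{-0.8}$ and $x_{t+1}=x_t+d_t+p_t$, where $|d_t|\le\iota$ and $\sum_t|p_t|\le\iota$. Suppose that $x_{t_0}\ge\chi$, and that $d_t\ge0$ whenever $\chi-2\iota\le x_t<\chi$. Then $x_t\ge\chi-2\iota$ for all $t\ge t_0$.
\end{fact}
\begin{proof}
Use induction on $t$. Starting from the last time the sequence was at least $\chi$, only the first $d$-term can be negative. It costs at most $\iota$, and so do all the $p$-terms together.
\end{proof}

\subsection{Induction Hypothesis}
\begin{hypothesis}\label{hyp}
For all $j,l$ and every typical input,
\[
|e^{(t)}_{j,l}|\le\theta\qquad\text{and}\qquad|\la w^{(t)}_{j,l,2},\X^2\ra|\le3\nu L .
\]
\end{hypothesis}
This holds at $t=0$ by \eqref{start}. We assume it up to some iteration $t_1\le T^1$. The next three claims, and the sums in them, concern iterations $t\le t_1$, and their constants do not depend on $t_1$.

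Since $m(\beta+\theta+\nu L)=o(1)$, every typical input has $f_j=z_j^1\Phi_j+o(1)$, and the same holds for $f^1_j$. If $\cM_1$ is sufficient, this reads
\begin{equation}\label{logit}
e^{f_j}=(1+o(1))\cdot\begin{cases}E_j&\text{if } j=y,\\E_j^c&\text{if } j\in\cS,\\1&\text{otherwise.}\end{cases}
\end{equation}

\begin{claim}[Drift]\label{drift}
The main step has the following effects.
\begin{itemize}
\item[(a)] $\Phi_j$ grows by at most $\be maR_j$.
\item[(b)] If $U_j\ge\beta_0/2$ and $N_j\le5R_j$, then $U_j$ and $\Phi_j$ both grow by $\Omega(\be R_j)$.
\item[(c)] If $E_j\ge K$ and $bN_j\ge maR_j$, then $\Phi_j$ does not grow.
\end{itemize}
\end{claim}
\begin{proof}
By \eqref{du}, each $u=u_{j,l}$ grows by at most $\be aR_j$. This gives (a).

For (b), a neuron with $u\ge3\theta/a$ has $bu+\theta\le au-\theta$. It therefore grows by at least
\[
\be\,\sigma'(au-\theta)(aR_j-bN_j)\ge\tfrac12\be\,\sigma'(au-\theta)\,aR_j\ge0 .
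\]
For the largest neuron, $\sigma'(au-\theta)=\Omega(1)$. A neuron with $u<3\theta/a$ loses at most $\be bN_j\sigma'(2\theta)=o(\be R_j/m)$.

For (c), the largest neuron has $u\ge L/(am)$, so $bu-\theta\ge\beta$. It stays positive and changes by at most $\be(aR_j-bN_j)$. The other neurons gain at most $\be(m-1)aR_j$ together.
\end{proof}

\subsection{Training Phase Characterization}
Call an iteration \emph{late} if $E_{\min}\ge K^{3/2}$, and \emph{early} otherwise. Put
\[
\bar E=\max\{E_{\min},K^{3/2}\},\qquad\rho=\frac{K+sE_{\min}^c}{E_{\min}} .
\]

\begin{claim}[Classes Stay Together]\label{spread}
At every iteration, $E_{\max}\le2K^{2.1}\bar E$. At a late iteration, the main step raises $\log E_{\min}$ by $\Omega(\be\rho)$.
\end{claim}
\begin{proof}
Consider an iteration at which $E_{\max}\le2K^{2.1}\bar E$. By \eqref{logit}, every sample in the main step has
\begin{equation}\label{W}
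\sum_{k\ne y}e^{f_k}\lesssim K+sE_{\max}^c\lesssim K+K^{0.31}\bar E^{0.1}=o(\bar E).
\end{equation}

\emph{The weakest classes rise.} Suppose the iteration is late. Then the softmax denominator is $(1+o(1))E_y$. For a class with $E_j\le2E_{\min}$, \eqref{count} and \eqref{logit} give
\[
R_j\ge(1-o(1))\frac{\max\{K,sE_{\min}^c\}}{E_j}\ge\frac\rho5,\qquad N_j\le(1+o(1))\frac{sE_j^c}{E_{\min}}\le(2^{1+c}+o(1))R_j .
\]
By Claim~\ref{drift}(b), $\log E_j$ rises by $\Omega(\be\rho)$. All other classes stay above $1.9E_{\min}$. So $\log E_{\min}$ rises by $\Omega(\be\rho)$. In particular the main step does not lower $\bar E$. This last statement is trivially true at early iterations too.

\emph{Classes far ahead do not rise.} Suppose $E_{\max}\ge K^{2.1}\bar E$, and let $E_j\ge E_{\max}/2$. Keep in $N_j$ only the samples of a class attaining $E_{\min}$. With \eqref{W}, this gives
\[
N_j\gtrsim\frac sK\cdot\frac{E_j^c}{\bar E},\qquad\text{whereas}\qquad R_j\lesssim\frac{K+sE_{\max}^c}{E_j}\lesssim\frac{KE_j^c}{E_j}.
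\]
Thus $N_j/R_j\gtrsim K^{0.1}$, and Claim~\ref{drift}(c) applies. A class below $E_{\max}/2$ cannot reach $E_{\max}$ in one step. So the main step does not raise $E_{\max}$.

Now apply Fact~\ref{barrier} to $x_t=\log(K^{2.1}\bar E/E_{\max})$, with $t_0=0$ and $\chi=0$. It shows that the assumed bound on $E_{\max}$ holds at every iteration.
\end{proof}

Claim~\ref{spread} gives pointwise bounds on the samples in the main step. At an early iteration $E_{\max}^c\lesssim K^{0.36}$, so $\sum_{k\ne y}e^{f_k}=(1+o(1))K$. Hence
\begin{equation}\label{early}
1-\ell_y=(1+o(1))\frac K{K+E_y},\qquad\ell_j\lesssim K^{-1}+K^{-0.64}\,\I\{j\in\cS\}\quad(j\ne y).
\end{equation}
At a late iteration $E_{\max}^c\lesssim K^{0.21}E_{\min}^c$. Hence
\begin{equation}\label{late}
1-\ell_y\lesssim K^{0.21}\rho,\qquad\ell_j\lesssim K^{0.21}\rho\,\big(K^{-1}+s^{-1}\I\{j\in\cS\}\big)\quad(j\ne y).
\end{equation}

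\subsection{Error Analysis}
\begin{claim}[Total Residual]\label{resid}
Let $T_0=C(\nu^{2-q}+K^{1/2}L)/\be$ for a large constant $C$, so that $\be T_0=o(K)$. Every iteration $t\ge T_0$ is late. Moreover, for every $j$,
\[
\sum_{\text{early }t\ge T_j}\be R_j\lesssim L+K^{-1/2}\nu^{2-q},\qquad\sum_{\text{late }t}\be\rho\lesssim K^{0.05}.
\]
\end{claim}
\begin{proof}
Whenever $E_j\le2K^{3/2}$, \eqref{logit} gives
\[
R_j\gtrsim K^{-1/2},\qquad N_j\lesssim sE_j^c/K\lesssim K^{-0.75},
\]
and so $N_j\le5R_j$. This covers the case $U_j<\beta_0$. Since $U_j\ge\beta_0$ at time $T_j$, Claim~\ref{drift}(b) and Fact~\ref{barrier} give $U_j\ge\beta_0/2$ for all $t\ge T_j$.

Let $T_j'$ be the first iteration from $T_j$ on with $E_j\ge2K^{3/2}$, or $t_1+1$ if there is none. Summing Claim~\ref{drift}(b) gives $\sum_{T_j\le t<T_j'}\be R_j\lesssim L$. Hence $\be(T_j'-T_j)\lesssim K^{1/2}L$, and $T_j'\le T_0$. Fact~\ref{barrier}, applied to $\log E_j$, gives $E_j\ge K^{3/2}$ for $t\ge T_j'$. So every $t\ge T_0$ is late. At early iterations $t\ge T_j'$, \eqref{early} gives $R_j\lesssim K^{-1/2}$. The first sum is therefore $O(L+K^{-1/2}\be T_0)$, as claimed.

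By Claim~\ref{spread}, the main step raises $\log\bar E$ by $\Omega(\be\rho)$ at late iterations and never lowers it. So the second sum is at most a constant times the final value of $\log\bar E$. Whenever $\log E_{\min}\ge2K^{0.05}$, Claim~\ref{drift}(a) and \eqref{late} bound the rise of $\log E_{\min}$ in the main step by
\[
O\big(\be mK^{1.21}E_{\min}^{-0.9}\big)\le\eta K\exp(-1.8K^{0.05}).
\]
Since $\eta T^1\le\exp(K^{0.05})$, all such steps together contribute $o(1)$. Hence $\log\bar E\le2K^{0.05}+1$ throughout.
\end{proof}

\subsection{Proof for Induction Hypothesis~\ref{hyp}}
We prove the hypothesis at iteration $t_1+1\le T^1$. By \eqref{start}, it is enough to bound the movement of the neurons of class $j$ after time $T_j$. A typical input has $\|z^r\|_1\lesssim s\le K^{0.1}$. So $e_{j,l}$ and $\la w_{j,l,2},\X^2\ra$ move by at most $O(s)$ times the largest movement of a coordinate that they involve.

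\paragraph{The winning encoder.}
The quantity $e_{j,l}$ involves only coordinates $k\ne j$. The main step moves such a coordinate by at most $\be$ times
\[
P_j\big[(1-\ell_j)z^1_k\big]+\sum_{i\ne j}P_i\big[\ell_j\sigma'z^1_k\big].
\]
On samples with $z^1_j=0$ we have $\sigma'\le\sigma'(\theta)$. By \eqref{count}, \eqref{early} and \eqref{late}, the expression is at most a constant times
\[
\frac sKR_j+K^{-0.64}\frac{s^2}K+\frac sK\sigma'(\theta)\quad\text{(early)},\qquad\qquad\frac sKK^{0.21}\rho\quad\text{(late)}.
\]
Sum over the iterations using Claim~\ref{resid} and \eqref{par}, add the remainders, and multiply by $O(s)$. The total change in $e_{j,l}$ is at most a constant times
\[
K^{-0.3}+K^{-0.34}+\tO(K^{-0.05})\,\theta+K^{-0.54}+K^{-0.9}=o(\theta).
\]

\paragraph{The losing encoder.}
Here $\sigma'\le\sigma'(3\nu L)=\tO(\nu^{q-1})$ on every training sample. The main step moves any coordinate $k$, including $k=j$, by at most $\be\,\tO(\nu^{q-1})$ times
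\[
R_j+\sum_{i\ne j}P_i\big[\ell_jz^2_k\big]\lesssim\begin{cases}R_j+K^{-0.54}&\text{(early)},\\K^{0.21}\rho&\text{(late)},\end{cases}
\]
where $z^2_k$ is the $k$-th coordinate of $z^2$. Sum over the iterations as before. Including the remainders, the total change in $\la w_{j,l,2},\X^2\ra$, and in $\Gamma_{j,2}$, is at most
\[
s\,\tO(\nu^{q-1})\big(K^{0.26}+K^{-1/2}\nu^{2-q}\big)=\nu\,\tO\big(K^{-0.04}+K^{-0.4}\big)=o(\nu).
\]
Together with \eqref{start}, these two estimates close the induction. They also show that $\Gamma^{(t)}_{j,2}\lesssim\nu$ for all $t\le T^1$.\qed

\subsection{Main Theorems for Joint and Uni-modal Training}
\begin{proof}[Proof of Theorem~\ref{thm-long}]
We have shown that $\cM_1$ wins every class and that $\Gamma^{(t)}_{j,2}\lesssim\sigma_0\sqrt s$. Let $K^2/\eta\le t\le T^1$. Then $\be t\ge K$, so $t$ is late by Claim~\ref{resid}. In particular $\Gamma^{(t)}_{j,1}\ge\Phi_j/m\ge L/(am)$. The two estimates below hold for both $f$ and $f^1$.

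\emph{Sufficient data.} Take a typical input in which $\cM_1$ is sufficient. By \eqref{logit} and Claim~\ref{spread}, every $j\ne y$ has
\[
f_y-f_j\ge\log E_{\min}-c\log E_{\max}-o(1)\ge0.9\log E_{\min}-0.21L-1\ge L .
\]
The input is classified correctly. This also proves the statement about training samples.

\emph{Insufficient data.} Take a typical input in which $\cM_1$ is insufficient, and let $\Phi=\min_k\Phi_k\ge1$. Claim~\ref{spread} gives $\Phi_y\le3\Phi$, so
\[
f_y\le3\Phi z^1_y+m(\theta+3\nu L)\le K^{-\Omega(1)}\Phi .
\]
There is some $j\in\cS$, and it has $z^1_j\ge1/\polylog(K)$. The largest neuron of class $j$ has pre-activation at least $\Phi z^1_j/m-\theta\ge\Phi z^1_j/(2m)$. Since $\sigma$ is convex with $\sigma(0)=0$,
\[
f_j\ge\Phi\,\sigma\big(z^1_j/(2m)\big)\ge\Phi/\polylog(K)>f_y .
\]
The input is misclassified. The test error is therefore $\mu_1\pm e^{-\Omega(L^2)}=(1+o(1))\mu_1$.

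\emph{Uni-modal networks.} Relabel the modality in question as $\cM_1$ and delete the other encoder. Lemma~\ref{lem-dyn} used that encoder only in the bound $f_j\le2m\beta$, which still holds. The comparison of speeds served only to make $\cM_1$ win, which is now automatic, and to bound the deleted encoder. In this appendix the deleted encoder contributed only $O(m\nu L)$ to the logits. So the same proof applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $n\ge K^{q+3}$, $\sigma_0^{q-2}\ge1/K$ and $\sigma_0^{q-2}s^{q/2}\le K^{-0.35}$, so \eqref{inst} and the global assumptions on the data hold. The speed condition reads $0.1>0.04$ for $q=3$, and $0.01>0.0004$ for $q=4$. With probability at least $1-n(\mu_1+\mu_2)\ge1-2/K$ we have $n_1=n_2=0$, and then $T^1=T^2=\exp(K^{0.05})/\eta$. Theorem~\ref{thm-long} gives the result.
\end{proof}

\end{document}
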